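# Moving averages of scattered data: a proof by photon counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lombardi & Schneider (2003) found exact expressions for the average and the two-point correlation function of a map built as a weighted mean of measurements at random locations. We give a short, self-contained proof of these expressions. Each object is imagined to be a light source whose flux is its weight, and the probability of receiving exactly one photon is written in two ways. An integration over the exposure time then gives the average map, and the same experiment in two bands gives the correlation function. The calculation needs only the probabilities that a Poisson count equals zero or one. Boundaries, infinite fields, discontinuous densities and vanishing weights are all covered by the same argument.

## 1. Introduction

Many maps of the sky describe quantities that can be measured only where there happens to be a star or a galaxy. The gaps are usually filled by a weighted mean of nearby measurements. The resulting map depends on the accidental positions of the objects as well as on the measurement errors, and a statistical description has to average over both.

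This problem was solved for a uniform density of objects by Lombardi & Schneider (2001, 2002; hereafter Papers I and II), and for an arbitrary density and field by Lombardi & Schneider (2003; hereafter Paper III). Given measurements $\hat f_n=f(\theta_n)+\epsilon_n$ of a field $f$, the map at a point $A$ is

$$
\tilde f_A=\frac1{W_A}\sum_n \hat f_n\,w_A(\theta_n),\qquad W_A=\sum_n w_A(\theta_n), \tag{1}
$$

and likewise at a second point $B$. We write $d\mu=\rho(\theta)\,d^2\theta$, where $\rho$ is the density of objects, and take all functions and regions to be measurable. The hypotheses are the following.

1. At fixed locations, the errors satisfy
$$
\langle\epsilon_n\rangle=0,\qquad \langle\epsilon_n\epsilon_m\rangle=\delta_{nm}\,\sigma^2(\theta_n). \tag{2}
$$

2. The locations form a Poisson process of density $\rho$ on a field $\Omega$, finite or infinite. That is, $\Omega$ consists of at most countably many independently populated cells, each with finite $\bar N=\int_{\rm cell}d\mu$. A cell contains a Poisson number of objects with mean $\bar N$, placed independently with probability density $\rho/\bar N$.

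3. The weights are non-negative, and for $w=w_A,w_B$
$$
0<\int_\Omega\min(1,w)\,d\mu<\infty. \tag{3}
$$
This is weaker than the normalization $\int_\Omega w\,d\mu=1$ adopted in Paper III.

As in those papers, averages are taken first over the errors and then over the locations, omitting configurations for which the quantity being averaged is undefined. For the statement to make sense, the final integrals must converge absolutely, and the numerator of Eq. (1), if an infinite series, must converge in mean square at fixed locations. Both conditions are automatic for bounded $f$ and $\sigma$ (Sect. 3.2).

The main result of Paper III consists of its Eqs. (15)–(19) for the average map and (22)–(30) for the correlation function. It is deduced there from Papers I and II, through a change of coordinates that flattens $\rho$ and a smoothing argument for discontinuous $\rho$. An appendix derives the average again from the distribution of a sum of weights. Shorter derivations can be assembled from the general theory of Poisson processes. They start from the Laplace functional and then insert extra points, differentiate, or change the probability measure (Pitman 2003; James 2005; James et al. 2006).

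The proof below needs neither the Laplace functional nor any of these operations. It applies one elementary formula, Eq. (8), first to the number of photons from each object and then to the number of objects in each class.

Attaching Poisson counts to random weights is an old idea in species sampling (Fisher et al. 1943). The closest work known to us is that of Zhou et al. (2017, Corollaries 3 and 4), where the numbers of species seen once, twice, and so on are independent Poisson variables. Malyshev & Hogg (2011) classify gamma-ray sources in the same way, and Di Benedetto et al. (2017) recover the partition probabilities of normalized Poisson weights from sampling in continuous time. The integral $1/W=\int_0^\infty e^{-sW}ds$ is also standard here (e.g. Pitman 2003, Corollary 6). Our contribution is to obtain the whole result of Paper III by computing the probabilities of three events in two ways.

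Section 2 contains the complete proof. Section 3 reads off a few consequences, and Sect. 4 concludes. Appendix A compares the argument with the other short derivations.

## 2. Main results

### 2.1. Measurement errors

Let $\pi_A$ and $\pi_B$ be the regions where $w_A>0$ and $w_B>0$. The probabilities of finding no object in $\pi_A$, in $\pi_B$, and in their union are

$$
P_A=e^{-\mu(\pi_A)},\qquad P_B=e^{-\mu(\pi_B)},\qquad P_{AB}=e^{-\mu(\pi_A\cup\pi_B)}. \tag{4}
$$

Thus $W_A>0$ with probability $1-P_A$, and both $W_A$ and $W_B$ are positive with probability

$$
1/\nu\equiv1-P_A-P_B+P_{AB}\ \ge\ (1-P_A)(1-P_B)>0. \tag{5}
$$

Put $a_n=w_A(\theta_n)/W_A$ and $b_n=w_B(\theta_n)/W_B$, with $0/0=0$, and let $\mathrm E$ denote the average over *all* configurations of locations. Equation (2) gives

$$
\langle\tilde f_A\rangle=\frac1{1-P_A}\,\mathrm E\sum_n a_nf(\theta_n), \tag{6}
$$

$$
\langle\tilde f_A\tilde f_B\rangle=\nu\,\mathrm E\sum_n a_nb_n\bigl[\sigma^2(\theta_n)+f^2(\theta_n)\bigr]+\nu\,\mathrm E\sum_{n\ne m}a_nb_m\,f(\theta_n)f(\theta_m). \tag{7}
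$$

It is enough to evaluate these three sums with each factor $f$ or $\sigma^2+f^2$ replaced by the indicator of an arbitrary region. Linearity and monotone convergence then cover non-negative functions, and splitting $f$ into positive and negative parts covers the general case.

### 2.2. Poisson counts

Consider countably many independent Poisson counts whose means $\lambda_i$ have a finite sum. The probability that the counts in a finite set $I$ equal one, and that all the others vanish, is

$$
\exp\Bigl(-\sum_i\lambda_i\Bigr)\prod_{i\in I}\lambda_i. \tag{8}
$$

We also need the following classical fact (Kingman 1993, Chap. 5). *Suppose that each object is independently assigned to at most one of $r$ classes, entering class $i$ with probability $p_i(\theta)$. If the numbers $\lambda_i=\int_\Omega p_i\,d\mu$ are finite, then the class sizes are independent Poisson counts with means $\lambda_i$.*

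To see this for a single cell, put the unassigned objects in a class $0$, so that $\lambda_0+\dots+\lambda_r=\bar N$. Sizes $k_0,\dots,k_r$ with total $N$ then have probability

$$
e^{-\bar N}\frac{\bar N^N}{N!}\times N!\prod_{i=0}^r\frac{(\lambda_i/\bar N)^{k_i}}{k_i!}=\prod_{i=0}^r e^{-\lambda_i}\frac{\lambda_i^{k_i}}{k_i!}. \tag{9}
$$

The claim follows by adding the cells, since a sum of independent Poisson counts with summable means is again Poisson.

### 2.3. An imaginary observation

Regard each object as a source with fluxes $w_A(\theta)$ and $w_B(\theta)$ in two bands, observed for times $s_A$ and $s_B$. At fixed locations, let all photon counts be independent and Poisson, with means $s_Aw_A(\theta_n)$ and $s_Bw_B(\theta_n)$. An object has *type* $(j,k)$ if it gives $j$ photons in band $A$ and $k$ in band $B$. This happens with probability

$$
p_{jk}(\theta)=\frac{(s_Aw_A)^j}{j!}\,\frac{(s_Bw_B)^k}{k!}\,e^{-s_Aw_A-s_Bw_B}. \tag{10}
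$$

Call an object *visible* if it gives at least one photon, and define

$$
Q(s_A,s_B)=\int_\Omega\bigl[e^{-s_Aw_A-s_Bw_B}-1\bigr]d\mu,\qquad Y(s_A,s_B)=e^{Q(s_A,s_B)}. \tag{11}
$$

The number of visible objects is Poisson with mean $\int_\Omega(1-p_{00})\,d\mu=-Q$, which is finite by Eq. (3). In particular $W_A$ and $W_B$ are finite with probability one, since an infinite total flux would produce infinitely many photons.

Equation (8) can now be used in two ways.

- *Counting photons per object*, at fixed locations. The exponential factor is $e^{-s_AW_A-s_BW_B}$.
- *Counting visible objects per class*, with random locations. For any division of the visible objects into finitely many classes by type and position, the means add up to $-Q$. The exponential factor is therefore $Y$.

For any event, the first probability averaged over the locations equals the second.

### 2.4. Average map

Use band $A$ alone, so that $s_A=s>0$ and $s_B=0$, and write $Q_A(s)=Q(s,0)$ and $Y_A(s)=e^{Q_A(s)}$. Consider the event that *exactly one photon arrives, and its source lies in the region $D$*.

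In terms of objects, the class "type $(1,0)$ and in $D$" has one member, and the class of all other visible objects is empty. The two ways of counting give

$$
\mathrm E\Bigl[e^{-sW_A}\sum_{\theta_n\in D}s\,w_A(\theta_n)\Bigr]=Y_A(s)\int_D s\,w_A\,e^{-sw_A}\,d\mu. \tag{12}
$$

Divide by $s$ and integrate over $0<s<\infty$. Everything is non-negative, so the integrations can be exchanged. On the left, $e^{-sW_A}$ integrates to $1/W_A$, and we find

$$
\mathrm E\sum_{\theta_n\in D}a_n=\int_D d\mu\;w_A\int_0^\infty e^{-sw_A}\,Y_A(s)\,ds. \tag{13}
$$

Here and below, a term with a vanishing weight factor is zero. By Sect. 2.1, we have proved

$$
C_A(x)\equiv\frac1{1-P_A}\int_0^\infty e^{-sx}\,Y_A(s)\,ds, \tag{14}
$$

$$
\langle\tilde f_A\rangle=\int_\Omega f\,w_A\,C_A(w_A)\,d\mu. \tag{15}
$$

This is the expression of Paper III for the average map.

### 2.5. Two-point correlation function

Now use both bands, and suppose that exactly one photon arrives in each. There are two cases.

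The first event is that *the two photons come from the same object, which lies in $D$*. The class "type $(1,1)$ and in $D$" then has one member, and nothing else is visible. Hence

$$
\mathrm E\Bigl[e^{-s_AW_A-s_BW_B}\sum_{\theta_n\in D}s_Aw_A(\theta_n)\,s_Bw_B(\theta_n)\Bigr]=Y\int_Dp_{11}\,d\mu. \tag{16}
$$

The second event is that *the $A$ photon comes from an object in $D$, and the $B$ photon from a different object in $D'$*. The classes "type $(1,0)$ and in $D$" and "type $(0,1)$ and in $D'$" then have one member each, and nothing else is visible. These classes are disjoint even if $D$ and $D'$ overlap. Hence

$$
\mathrm E\Bigl[e^{-s_AW_A-s_BW_B}\sum_{\substack{\theta_n\in D,\ \theta_m\in D'\\ n\ne m}}s_Aw_A(\theta_n)\,s_Bw_B(\theta_m)\Bigr]=Y\int_Dp_{10}\,d\mu\int_{D'}p_{01}\,d\mu. \tag{17}
$$

Multiply both equations by $\nu/(s_As_B)$ and integrate over the two exposure times. On the left, the exponential becomes $1/(W_AW_B)$, leaving $\nu\,\mathrm E\sum a_nb_n$ and $\nu\,\mathrm E\sum_{n\ne m}a_nb_m$ over the stated regions. These are the two sums of Eq. (7) for indicator functions. On the right, by Eq. (10), the time integrals take the form

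$$
C(x,y)\equiv\nu\int_0^\infty\!ds_A\int_0^\infty\!ds_B\;e^{-s_Ax-s_By}\,Y(s_A,s_B), \tag{18}
$$

where $x$ and $y$ are the total fluxes of the one or two visible objects. Restoring $f$ and $\sigma^2$ as in Sect. 2.1, we obtain

$$
\langle\tilde f_A\tilde f_B\rangle-\langle\tilde f_A\rangle\langle\tilde f_B\rangle=T_\sigma+T_{\rm P1}+T_{\rm P2}-T_{\rm P3}, \tag{19}
$$

with

$$
T_\sigma=\int_\Omega\sigma^2\,w_Aw_B\,C(w_A,w_B)\,d\mu, \tag{20}
$$

$$
T_{\rm P1}=\int_\Omega f^2\,w_Aw_B\,C(w_A,w_B)\,d\mu, \tag{21}
$$

$$
\begin{aligned}
T_{\rm P2}={}&\int_\Omega d\mu(\theta)\int_\Omega d\mu(\theta')\,f(\theta)f(\theta')\,w_A(\theta)\,w_B(\theta')\\
&\times C\bigl(w_A(\theta)+w_A(\theta'),\,w_B(\theta)+w_B(\theta')\bigr),
\end{aligned} \tag{22}
$$

$$
T_{\rm P3}=\Bigl[\int_\Omega f\,w_AC_A(w_A)\,d\mu\Bigr]\Bigl[\int_\Omega f\,w_BC_B(w_B)\,d\mu\Bigr]. \tag{23}
$$

The terms $T_\sigma$ and $T_{\rm P1}$ come from Eq. (16), $T_{\rm P2}$ from Eq. (17), and $T_{\rm P3}$ from Eq. (15) and its analogue for $B$. These are the expressions of Paper III for the correlation function, and the proof is complete. The variance is the case $w_A=w_B$, with the two bands still observed independently.

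## 3. Properties

Several properties that Paper III obtains by calculation can be read directly from the proof.

### 3.1. Average map

The effective weight is $w_{{\rm eff}A}=w_AC_A(w_A)$. Since $\sum_na_n=1$ whenever $W_A>0$, Eq. (13) with $D=\Omega$ gives $\int_\Omega w_{{\rm eff}A}\,d\mu=1$.

Moreover, $Y_A(s)$ is the probability that an exposure records no photon, so it lies between $P_A$ and $1$. Wherever $w_A>0$, therefore,

$$
\frac{P_A}{1-P_A}\le w_{{\rm eff}A}\le\frac1{1-P_A}. \tag{24}
$$

### 3.2. Two-point correlation function

Whenever the map is defined at both points, $\sum_na_nb_n+\sum_{n\ne m}a_nb_m=1$. It follows that the Poisson noise $T_{\rm P1}+T_{\rm P2}-T_{\rm P3}$ vanishes for constant $f$, and that $T_\sigma\le\sup\sigma^2$.

These normalizations also show that all the final integrals converge absolutely for bounded $f$ and $\sigma$. In that case the numerator of Eq. (1) converges in mean square as well, because $W_A<\infty$.

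An object seen in both bands is counted twice in $-Q_A-Q_B$ but once in $-Q$. Hence $Y\ge Y_AY_B$, and

$$
T_\sigma\ge\nu\,(1-P_A)(1-P_B)\int_\Omega\sigma^2\,w_{{\rm eff}A}\,w_{{\rm eff}B}\,d\mu. \tag{25}
$$

Paper III states this bound without the prefactor, in its Eq. (51). The prefactor equals one when $P_A=P_B=0$, but it cannot be dropped in general. For constant $\sigma>0$ and a top-hat weight $w_A=w_B$, the integral equals $\sigma^2/\mu(\pi_A)$, which exceeds the upper bound $\sigma^2$ when $\mu(\pi_A)<1$. The main result is not affected.

## 4. Conclusion

We have proved the formulae of Paper III for the average and the correlation function of a moving average, for any density and field, without using Papers I and II. Apart from the normalization for empty configurations, each kernel is the probability density for receiving a single photon per band, integrated over the logarithm of each exposure time. The function $Y$ is the probability of an empty exposure. The terms $T_\sigma$ and $T_{\rm P1}$ correspond to two photons from one source, and $T_{\rm P2}$ to two photons from different sources.

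## Appendix A: Other derivations

Nothing in this appendix is used in the proof. The shortest alternative known to us rests on two theorems about a Poisson configuration $\Theta$ (Last & Penrose 2017, Chaps. 3 and 4). The first is the Mecke formula: for a non-negative functional $G$,

$$
\mathrm E\sum_{n_1,\dots,n_k\ \rm distinct}G(\theta_{n_1},\dots,\theta_{n_k};\Theta)=\int_{\Omega^k}\mathrm E\,G\bigl(x_1,\dots,x_k;\Theta\cup\{x_1,\dots,x_k\}\bigr)\,d\mu^k. \tag{A.1}
$$

The second is the formula for the Laplace functional: for $u\ge0$,

$$
\mathrm E\,e^{-\sum_nu(\theta_n)}=\exp\int_\Omega(e^{-u}-1)\,d\mu. \tag{A.2}
$$

One applies Eq. (A.1) with $k=1$ and $k=2$ to Eqs. (6) and (7), writes the reciprocals as integrals of exponentials, and uses Eq. (A.2). This is essentially the method of Pitman (2003, Lemma 5 and Corollary 6) for a single set of weights. Lombardi (2002) describes the insertion of extra points for general linear interpolators.

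There are two variants. One can differentiate Eq. (A.2) under the expectation, as is done for normalized random measures (James et al. 2006; see Lijoi et al. 2014 for two dependent measures). One can also deduce from Eq. (A.2) a change of measure from $\rho$ to $\rho e^{-u}$, and then use the moment measures of the new process (James 2005, Propositions 2.1–2.3).

Each of these routes is brief once its general theorems have been proved. They share with Sect. 2 the average over the errors and the integral for $1/W$. The saving in Sect. 2 is that the general theorems are replaced by the cancellation of $N!$ in Eq. (9). Sorting the objects by photon number turns each required average into the probability of an event that involves at most three independent Poisson counts, even on an infinite field.

## References

Di Benedetto, G., Caron, F., & Teh, Y. W. 2017, *Non-exchangeable random partition models for microclustering*, arXiv:1711.07287

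Fisher, R. A., Corbet, A. S., & Williams, C. B. 1943, J. Anim. Ecol., 12, 42

James, L. F. 2005, Ann. Statist., 33, 1771 (arXiv:math/0508283)

James, L. F., Lijoi, A., & Prünster, I. 2006, Scand. J. Statist., 33, 105

Kingman, J. F. C. 1993, *Poisson Processes* (Oxford University Press)

Last, G., & Penrose, M. 2017, *Lectures on the Poisson Process* (Cambridge University Press)

Lijoi, A., Nipoti, B., & Prünster, I. 2014, Bernoulli, 20, 1260 (arXiv:1407.0482)

Lombardi, M. 2002, A&A, 395, 733

Lombardi, M., & Schneider, P. 2001, A&A, 373, 359 (Paper I)

Lombardi, M., & Schneider, P. 2002, A&A, 392, 1153 (Paper II)

Lombardi, M., & Schneider, P. 2003, A&A, 407, 385 (Paper III; arXiv:astro-ph/0306202)

Malyshev, D., & Hogg, D. W. 2011, ApJ, 738, 181 (arXiv:1104.0010)

Pitman, J. 2003, *Poisson–Kingman partitions*, IMS Lecture Notes Monogr. Ser., 40, 1 (arXiv:math/0210396)

Zhou, M., Favaro, S., & Walker, S. G. 2017, J. Amer. Statist. Assoc., 112, 1623 (arXiv:1608.00264)
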